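# A dichotomy for combinatorial auctions with quantity discounts and four-good bids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bid format is a table of bonuses and discounts for bundles, to which each buyer adds its own prices for the single goods. We classify winner determination for every set of formats in which each format either depends only on the number of goods received, or involves at most four goods. If no format allows prices at which exactly two bundles are demanded and these differ in three or more goods, then the auction can be solved by polynomially many b-matching computations. Otherwise it is NP-hard. The hardness result holds for all formats. For non-symmetric formats on five or more goods the positive direction remains open.

*Keywords:* Combinatorial auctions; b-matching; Valuated Δ-matroids; Complexity dichotomy

## 1. Introduction

The designer of a combinatorial auction must decide which bids to accept. Bids for pairs of goods can be cleared by matching, while bids for triplets lead to an NP-hard problem [14]. Tennenholtz [17] showed that size alone does not determine the boundary. He solved several auctions with larger bids by b-matching, among them auctions with quantity constraints and with certain symmetric bids for triplets. Each reduction comes with its own inequalities on the bids. One would like to know which restrictions are really needed.

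We answer this question for two families of bids. The first allows arbitrary prices for any number of goods, together with an arbitrary schedule of quantity discounts and bonuses. It contains the bids of Theorems 1–5 of [17]. The second consists of all bids on at most four goods. For these families, and for mixtures of them, one condition separates the polynomial cases from the NP-hard ones: a buyer's demand must never jump by more than two goods at a time.

This condition describes a demand type in the sense of [2]. It includes gross substitutes, which are known to be tractable (see [12]), but it also permits complements. Up to sign, the functions satisfying it are the valuated Δ-matroids of Cheung, Chin, Liu and Vinzant [5].

The closest algorithmic work has two strands. The first concerns Δ-matroid constraints on the edges of a graph. Feder [8] proved the unweighted analogue of our hardness result. Kazda, Kolmogorov and Rolínek [10] solved the unweighted problem for even Δ-matroids and for those that can be efficiently covered by even ones. Mömke [13] proved a duality theorem for the valuated even case.

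The second strand concerns subgraphs with prescribed lists of degrees. Cornuéjols [6] solved the feasibility problem when no list skips two consecutive values. Weighted versions were solved in [1,7,11], and in strongly polynomial time by Shao and Xu [16]. The algorithms of [7,11,16] repeatedly solve subproblems in which the parity of each degree is fixed. Our treatment of quantity discounts adapts this approach.

With four goods the approach breaks down, because fixing the parity of the number of goods received can turn a tractable format into an NP-hard one. Our main technical contribution is a way past this obstacle. We show that it comes from just two kinds of cost function, and we give a polynomial reduction for each.

Section 2 contains definitions and the main theorem, and Section 3 proves hardness. Section 4 treats quantity discounts. Sections 5–7 treat four-good bids.

## 2. Preliminaries

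**Definition 1.** A *format* of size $k$ is a function $g:2^{\{1,\dots,k\}}\to\mathbb Q\cup\{-\infty\}$. It is *symmetric* if $g(S)$ depends only on $|S|$. A *bid* in format $g$ names $k$ distinct goods and rational prices $p_1,\dots,p_k$. It offers $g(S)+\sum_{i\in S}p_i$ for the goods indexed by $S$.

The value $-\infty$ forbids a bundle. For a set $\Gamma$ of formats, CAP($\Gamma$) is the problem of assigning disjoint bundles to given bids, with formats in $\Gamma$, so as to maximize the total offer. The tables are part of the input, and a symmetric format is given by its $k+1$ values.

It is convenient to minimize. Consider a cost function $f:\{0,1\}^D\to\mathbb R\cup\{\infty\}$. We call its arguments *states* and write them as sets, so that $124$ means $\{1,2,4\}$.

**Definition 2.** Two states of finite cost are *adjacent* if they are the only minimizers of $f+p$ for some linear function $p$. The function $f$ is *pairwise* if adjacent states differ in at most two coordinates. A format $g$ is pairwise if $-g$ is.

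**Theorem 1.** *Let $\Gamma$ be a set of formats, each of which is symmetric or has size at most four. If all of them are pairwise, then CAP($\Gamma$) is solvable in polynomial time. Otherwise it is NP-hard.*

The adjacent pairs are the bounded edges of the lower convex hull of $f$. Adjacency within a face of the cube is unchanged when $f$ is restricted to that face. We use three facts.

**(F1)** The pairwise property is preserved by adding an affine function, by direct sums, and by complementing, fixing or minimizing out a coordinate. For the last operation, suppose the result has exactly two minimizers. Some edge of the polytope of original minimizers joins their preimages, so they differ in at most two coordinates.

**(F2)** *Exchange.* Let $x,y$ minimize a pairwise function, and let $i\in x\triangle y$. Then $x\triangle\{i,j\}$ is a minimizer for some $j\in x\triangle y$, possibly $j=i$. Indeed, $y-x$ is a nonnegative combination of the edge directions at $x$ of the polytope of minimizers.

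**(F3)** [5, Lemma 2.1] For a function of three coordinates, form the four sums $f(S)+f(\bar S)$ over opposite states. Form also half the total cost of the four even states, and half that of the four odd states. The function is pairwise if and only if the least of these six numbers is attained twice, or is attained by one of the last two.

A *network* consists of nodes, each with a set of *ports* and a cost function on them. *Wires* join disjoint pairs of ports, and the remaining ports are *loose*. An *assignment* gives each port a value in $\{0,1\}$, with equal values at the ends of each wire. Its cost is the sum of the node costs. The *function* of a network gives the least cost for each state of its loose ports.

A class of nodes is *solvable* if an optimal assignment can be found in polynomial time in every network of such nodes with rational costs and no loose ports. We scale input costs to integers.

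A *matching node* has an affine cost on the states of one prescribed size, and infinite cost elsewhere. A network of matching nodes is a weighted b-matching problem with exact degrees, so this class is solvable [15]. Matching nodes can complement a port, fix it, or put a price on it. All our classes contain them, so we use these operations freely.

We sometimes *pad* a network, by placing on each wire a two-port node with a prohibitive finite cost for disagreement. In a padded network, any choice of finite-cost states for the original nodes extends to an assignment of finite cost.

## 3. Formats that are not pairwise

**Theorem 2.** *If a format $g$, of any size, is not pairwise, then CAP($\{g\}$) is NP-hard.*

**Proof.** Choose rational prices at which exactly two bundles $A,B$ receive the highest offer, where $|A\triangle B|\ge3$. All other bundles receive at least $\gamma>0$ less. Select three positions of $A\triangle B$. In every bid below, the remaining positions hold goods private to that bid.

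We reduce from the problem of packing as many as possible of $t$ given triples [9]. Put $\eta=\gamma/(t+1)$. For each triple $\{a,b,c\}$ do the following.

(1) If the three positions lie in the same bundle, create one bid with $a,b,c$ in these positions, and add $\eta$ to its price for $c$.

(2) Otherwise one bundle contains two of the positions and the other contains the third. Introduce new goods $u,v$. Create one bid that chooses between $\{a,b\}$ and $\{u\}$, and another that chooses between $\{u,c\}$ and $\{v\}$. Add $\eta$ to the price for $c$ in the second bid.

Every bid can receive one of its two preferred bundles without using any element of a triple. Since $t\eta<\gamma$, every bid receives a preferred bundle in an optimal allocation. A triple can then earn its bonus exactly when it obtains all of $a,b,c$. Hence an optimal allocation yields a maximum packing. □

## 4. Quantity discounts

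### 4.1. Improving an assignment

We first show that wiring preserves the pairwise property. The unweighted statement is in [4], and a similar argument for the even case appears in [13].

**Lemma 1.** *The function of a network of pairwise nodes is pairwise.*

**Proof.** By (F1) it suffices to treat $g(z)=\min\{f(z,0,0),f(z,1,1)\}$ for a pairwise $f$. After adding a linear function, let $x,y$ be the only minimizers of $g$.

If both are attained with the same last two coordinates, fix those coordinates and use (F1). If $f$ is infinite whenever its last two coordinates differ, minimize them out and use (F1).

Otherwise we may assume that $x$ is the only minimizer of $f(\cdot,0,0)$, that $y$ is the only minimizer of $f(\cdot,1,1)$, and that $f(\cdot,0,1)$ has a finite minimum at some $z$. Fix the first of the two coordinates to $0$, and price the second so that $(x,0)$ and $(z,1)$ tie. Exchange from $(z,1)$ on its last coordinate gives $|z\triangle x|\le1$. In the same way $|z\triangle y|\le1$. □

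Let $\alpha,\beta$ be finite-cost states of a pairwise node. They can be joined by a sequence of adjacent states in which no coordinate changes twice. Indeed, either they are adjacent, or the face they span contains a third finite-cost state and we use induction. Let $\ell(\alpha,\beta)$ be the least number of one-coordinate steps in such a sequence.

The number $\ell(\alpha,\beta)$ has the parity of $|\alpha\triangle\beta|$. Also $\ell(\alpha,\beta)\le\ell(\alpha,\gamma)+\ell(\gamma,\beta)$ whenever $\gamma$ is a finite-cost state in the face spanned by $\alpha,\beta$.

Two assignments are *adjacent* if they are adjacent for the total cost. The induction in the next proof adapts that of Shao and Xu [16, Lemma 2].

**Lemma 2.** *Let $x,y$ be adjacent assignments of a network of pairwise nodes, differing at $r$ loose ports. Then $r+\sum_v\ell(x_v,y_v)\le2$.*

**Proof.** Use induction on the number of wires. Fix all ports on which $x,y$ agree. If no wire remains, then $x,y$ differ at one node, where their states are adjacent, and the expression equals $2$.

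Otherwise cut a wire into loose ports $a,b$. If every finite-cost assignment still has $a=b$, then $x,y$ remain adjacent and induction applies.

If not, perturb the prices so that some pattern with $a\ne b$ has a unique optimal assignment $z$. The assignments $x$ and $y$ are uniquely optimal for their own patterns. By pricing $a$ and $b$ we see that $z$ is adjacent to each of them. Apply induction to $(x,z)$ and to $(z,y)$. In each case one new loose port differs, so the remaining terms sum to at most $1$. Adding the two bounds proves the lemma. □

**Definition 3.** A pairwise node $f$ is *covered* by a class $\mathcal C$ if we can construct, in polynomial time, a list of networks of nodes from $\mathcal C$ such that:

(1) each has a function $g\ge f$;

(2) for each finite-cost state $\alpha$ we can identify a member of the list with $g(\beta)=f(\beta)$ whenever $\ell(\alpha,\beta)=0$.

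The basic examples come from parity classes. On four ports, the even states form four opposite pairs, and so do the odd states. Call a parity class *balanced* if the least of its four sums $f(S)+f(\bar S)$, finite or not, is attained at least twice.

**Lemma 3.** *The function that equals $f$ on a balanced class and is infinite elsewhere is the function of a network of matching nodes.*

**Proof.** We may assume that the class contains a finite-cost state. Complement ports and subtract a constant so that $\emptyset$ is in the class, $f(\emptyset)=0$, and the pair $\emptyset,1234$ attains the least sum. Then
$$f(1234)=\min\{f(12)+f(34),\ f(13)+f(24),\ f(14)+f(23)\}.$$
Take a complete graph on four vertices with edge costs $f(ij)$, omitting infinite edges. Require vertex $i$ to be matched exactly when port $i$ has value $1$. □

In particular, pairwise nodes with at most three ports are covered by matching nodes: add ports fixed to zero, so that all the sums are infinite.

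The next lemma uses the local search of Dudycz and Paluch [7].

**Lemma 4.** *If $\mathcal C$ is solvable and contains the matching nodes, then the class of pairwise nodes covered by $\mathcal C$ is solvable.*

**Proof.** Pad the network and start from a finite-cost assignment $x$. For every two nodes, try every combination from their lists. At each other node $v$, use the member for $x_v$. Solve all the resulting networks and move to the best assignment found. By Lemma 2, it is at least as good as every assignment adjacent to $x$.

Let $y$ be optimal, and let $m$ be the number of ports. The edges of the lower hull at $x$ give assignments $y_j$ adjacent to $x$ and numbers $\lambda_j\ge0$ with
$$y-x=\sum_j\lambda_j(y_j-x),\qquad \operatorname{cost}(y)-\operatorname{cost}(x)\ge\sum_j\lambda_j\big(\operatorname{cost}(y_j)-\operatorname{cost}(x)\big).$$
There is no cancellation in the first sum, so $\sum_j\lambda_j\le m$. Each step therefore closes at least a fraction $1/m$ of the gap to the optimum. Since costs are integers, polynomially many steps suffice. □

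### 4.2. Symmetric bids of any size

A node is *symmetric* if its cost is $c(|z|)$ plus a linear function.

**Theorem 3.** *A symmetric node is pairwise if and only if there are no $i,j$ with $j\ge i+3$ such that $c(i),c(j)$ are finite and all intermediate values lie strictly above the chord joining them. Pairwise symmetric nodes are covered by matching nodes.*

**Proof.** Such a chord gives prices that make two nested states of sizes $i,j$ adjacent.

Conversely, let $\alpha,\beta$ be adjacent at distance at least three. If neither contains the other, swap an element of $\alpha\setminus\beta$ with one of $\beta\setminus\alpha$ in both states. This gives a different pair with the same total cost at all prices, which is impossible. So the states are nested. Averaging over the states of each size between them shows that $c$ lies strictly above the chord.

For the cover, link $h$ to $h+2$ when $c(h)+c(h+2)<2c(h+1)$. If $\ell(\alpha,\beta)=0$, then $|\alpha|$ and $|\beta|$ lie in the same chain of links.

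On each chain $c$ is convex. Otherwise some $c(h)$ lies strictly above the chord from $h-2$ to $h+2$. By the definition of a link, so do $c(h-1)$ and $c(h+1)$, which contradicts the first part.

For a chain $b,b-2,\dots,b-2r$, take a matching node of degree $b$ and base cost $c(b)$, with $r$ additional loops. Give loop $j$ the cost $c(b-2j)-c(b-2j+2)$. These costs are nondecreasing, so this network has cost $c(|z|)$ on the chain and infinite cost elsewhere. □

For example, consider a triplet bid with bonus $b_1$ for any two goods and $b_2>0$ for all three. It is pairwise exactly when $b_2\le\frac32b_1$. If the empty bundle is forbidden, as in [17, Theorem 5], it is pairwise for all $b_1,b_2$.

## 5. Beyond triplets

Consider a buyer who accepts an even number of the goods $a,b,c$, with or without $d$. She also accepts all four goods together, and rejects every other bundle. We show below that this format is pairwise. Its restriction to bundles of even size is not, because $\emptyset$ and $\{a,b,c,d\}$ become adjacent.

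**Definition 4.** A *gate* is a node with states $(z,l)$, where $z\in\{0,1\}^3$ and the fourth port $l$ is its *key*. A state is *idle* if $|z|$ is even, and *active* otherwise. Idle states cost $0$. Active states have arbitrary costs in $[0,\infty]$.

A *double gate* is a four-port node with cost $0$ on
$$\emptyset,\ 12,\ 23,\ 34,\qquad 1,\ 4,\ 123,\ 124,\ 134,\ 234,$$
cost $\infty$ on $2$ and $3$, and arbitrary costs in $[0,\infty]$ on $13,24,14,1234$.

Gates are pairwise. In a face of dimension at least three there are at least four idle states, and their average is the centre of the face. So if two opposite states of the face are minimizers at some prices, these idle states are minimizers too.

**Theorem 4.** *Every pairwise node with four ports is covered by matching nodes, gates and double gates.*

**Proof.** Fix a finite-cost state $\alpha$. If its parity class is balanced, use Lemma 3. Otherwise the class has a unique pair $A,\bar A$ of least sum.

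Suppose that no state of the class is adjacent to both $A$ and $\bar A$. Then $\ell(\alpha,A)>0$ or $\ell(\alpha,\bar A)>0$. Raise the cost of that state until the class is balanced, and use Lemma 3.

In the remaining case we construct a network whose function is at least $f$ and equals $f$ on the whole class. After complementing and permuting ports, the pair is $12,34$, and $\emptyset$ is adjacent to both.

*Step 1: choosing prices.* For small $\epsilon>0$, the points $(\frac12,\frac12,\epsilon,\epsilon)$ lie in the relative interior of one cell of the subdivision defined by the lower hull. Add an affine function so that $f\ge0$ and its zero set $M$ is the vertex set of this cell. The cell contains $(\frac12,\frac12,0,0)$, so $\emptyset,12\in M$.

Put $\gamma=f(34)\ge0$. Our assumptions say that $f(1)+f(2)>0$ and that
$$f(3)+f(4),\quad f(13)+f(24),\quad f(14)+f(23),\quad f(1234)\quad\text{all exceed }\gamma. \tag{1}$$
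By the choice of the cell, each of the ports $3,4$ occurs in some member of $M$. Moreover, $M$ has a state with $x_1>x_2$ if and only if it has one with $x_2>x_1$.

We claim that $M$ contains one of $13,14,23,24$. Suppose not. If some state of $M$ had $x_1\ne x_2$, exchange from $\emptyset$ would put both $1$ and $2$ in $M$. So $x_1=x_2$ on $M$. Since $3$ and $4$ are not both in $M$, exchange from $\emptyset$ gives $34\in M$. Exchange from $34$ towards $12$ then gives $1234\in M$, contrary to (1).

By symmetry let $23\in M$, so that $14\notin M$. Exchange from $\emptyset$ on port $1$ gives $1\in M$ or $13\in M$.

*Step 2: we may assume $24\notin M$.* If $24\in M$, then $13\notin M$, so $M\supseteq\{1,23,24\}$. Repeat Step 1 with the roles of $\{1,2\}$ and $\{3,4\}$ interchanged. Suppose the same exception occurs. Then, after swapping $3,4$ if necessary, there is an affine $q$ such that $f+q$ is nonnegative and vanishes on $34,4,13,23$. Hence
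$$\gamma-f(13)=q(13)-q(34)=q(1)-q(4)\ge0.$$
This contradicts (1), since $f(24)=0$. So one of the two choices avoids the exception, and we relabel accordingly.

*Step 3: the zero set.* Apply exchange on port $4$ three times. Starting from $12$ gives $124\in M$. Moving from $\emptyset$ towards $124$ gives $4\in M$, so $3\notin M$. Moving from $23$ towards $124$ gives $234\in M$.

If $13\in M$, moving from $13$ towards $124$ gives $134\in M$, and $f$ is a gate.

Otherwise $1\in M$, and exchange from $1$ towards $23$ on port $3$ gives $123\in M$. So $f$ vanishes on $\emptyset,12,23,1,4,123,124,234$, while $f(3)$, $f(14)$ and $f(1234)$ exceed $\gamma$. There are two cases.

*Case (a): $f(134)\le\gamma$.* Put $t=\frac12\min\{f(13),\gamma\}$ and
$$L=t(x_1-x_2+x_3)+(\gamma-t)x_4 .$$
Then $L=f$ on $\emptyset,12,23,34$. By (1), $L\le f$ on the other even states. Also $L\ge f$ on the odd states other than $2,3$. Let $g$ equal $f$ on the even states, $\infty$ on $2,3$, and $L$ on the other odd states. Then $g\ge f$, and $g-L$ is a double gate.

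*Case (b): $\kappa=f(134)>\gamma$.* By (F3), the face $x_2=0$ forces $f(13)=\gamma$, and the face $x_4=1$ forces $\kappa\le2\gamma$.

Put $L=\frac\kappa2(x_1-x_2+x_3)$. Let $g$ equal $L$ when $x_1+x_2+x_3$ is even, $f$ on $14,24,34,1234$, and $\infty$ on $1,2,3,123$. Then $g-L$ is a gate.

Pass ports $1$ and $4$ through a zero-cost node that either copies both values, or presents the outer pattern $(1,0)$ to $g$ as $(0,1)$. This node is available by Lemma 3. The resulting function differs from $g$ only at $1,123,13$, where it takes the values $0,0,\gamma$. It therefore equals $f$ except at $2,3$, where it is infinite. □

### 5.1. Intuitive discussion of the remaining proof

Call a gate *flat* if its active cost depends only on its key. Both parity classes of a flat gate are balanced, so flat gates are covered by matching nodes.

For a general gate we allow every active state to be used on payment of a toll. We keep each toll just high enough that this option does not improve the optimum. When a toll is high, the cost to the rest of the network of changing from one active state to another does not depend on the key. That cost can then be absorbed into a flat gate. It is also unaffected by gates with lower tolls, so we can flatten the gates in decreasing order of their tolls.

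Raising the tolls gradually recovers the original problem. The step sizes are scaled much as in the auction algorithm of Bertsekas [3].

## 6. Networks with gates

### 6.1. Flattening one gate

**Lemma 5.** *Let $h(z,u)$ be pairwise, with finite minimum $m$, and suppose $h\ge U$ whenever $|z|$ is even. Put $a(z)=\min_u h(z,u)$ and $b(u)=\min_z h(z,u)$. Then*
$$\min\{h(z,u),U\}=\min\{a(z)+b(u)-m,\ U\}.$$

**Proof.** Fix $z,u$. For $p,q\ge0$ let
$$W(p,q)=\min_{z',u'}\big(h(z',u')+p|z'\triangle z|+q|u'\triangle u|\big).$$
This function is piecewise linear and nondecreasing.

Where $W<U$, every minimizer has $|z'|$ odd. Exchange on a coordinate of $z'$ must then change a second coordinate of $z'$. Repeating such exchanges shows that the minimizers form a product of a set of $z'$ and a set of $u'$. Hence the gradients of the linear functions attaining $W$ also form a product set.

Along a line separating two pieces of $W$ these gradients are collinear, so only one partial derivative changes across the line. It follows that
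$$W(p,q)=W(p,0)+W(0,q)-m\qquad\text{whenever } W(p,q)<U .$$

If $h(z,u)<U$, then $W<U$ everywhere. If $a(z)+b(u)-m<U$, the identity and continuity show that $W(p,p)$ never reaches $U$. In both cases, letting $p=q\to\infty$ gives $h(z,u)=a(z)+b(u)-m$. □

In the rest of this section, networks are padded, have no loose ports, and consist of pairwise nodes. Fix $\tau>0$. For a gate $w$, let $H(z,l)$ be the least cost of all other nodes when $w$ is in state $(z,l)$. By Lemma 1, $H$ is pairwise. Put
$$B_{w,l}=\min_{|z|\text{ odd}}H(z,l).$$

A gate with original active costs $\delta$ and *tolls* $s_0,s_1\ge0$ has the active costs
$$c(z,l)=\min\{s_l,\ \tau+\delta(z,l)\}. \tag{2}$$
A toll is *high* if it exceeds $\tau$. A gate without a high toll is flat. Otherwise let $S$ be its larger toll, and let $l^*$ be the corresponding *main key*. For odd $z$ define
$$d(z)=\min\{H(z,l^*)-B_{w,l^*},\ S-\tau\},\qquad e_l=\min_z\big(c(z,l)+d(z)\big).$$
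To *flatten* $w$ is to replace its active costs by $e_0,e_1$. We have $\tau\le e_l\le s_l$ for a high toll, and $e_l=s_l$ otherwise.

We will use the following condition on a number $U$:
$$H\ge U\text{ on idle states},\qquad B_{w,l^*}<U-S+\tau/2. \tag{3}$$
Its first part holds whenever the optimum of the network is at least $U$.

**Lemma 6.** *If (3) holds and the optimum is less than $U+\tau$, then flattening $w$ preserves the optimum.*

**Proof.** By Lemma 5, $\min\{H,U\}=\min\{D(z)+b(l),U\}$, where $D=a-m$. By (3), $b(l^*)=B_{w,l^*}$ and $d=\min\{D,S-\tau\}$.

Only keys with a high toll are changed. For such a key $c\ge\tau$, so $e_l=\min_z(c(z,l)+D(z))$. The three numbers
$$\min_{|z|\text{ odd}}\big(c(z,l)+H(z,l)\big),\qquad e_l+b(l),\qquad e_l+B_{w,l}$$
therefore agree after truncation at $U+\tau$. The first and last are the best costs with $w$ active at key $l$, before and after flattening. □

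**Lemma 7.** *Let the active costs of gates other than $w$ vary along a piecewise linear path, remaining finite and nonnegative. Suppose that (3) holds throughout. Suppose also that, whenever the cost of a state is changing, flipping its key increases its cost by at most $S$. Then $d$ is constant along the path.*

**Proof.** We show that $d$ is locally constant. At a given time, let $z_0$ attain $B_{w,l^*}$. Let $z\ne z_0$ be odd with $H(z,l^*)-B_{w,l^*}\le S-\tau$. By (3), at all nearby times
$$\mu:=\tfrac12\big(H(z,l^*)+H(z_0,l^*)\big)<U-S/2. \tag{4}$$
It suffices to show that $H(z,l^*)-H(z_0,l^*)$ is constant at these times.

Add a small generic linear function to the padding nodes, and decrease $U$ slightly. Then the two values of $H$ are attained by unique assignments, except at finitely many times. The unperturbed statement will follow by continuity.

Remove $w$, and fix its key and the coordinate on which $z,z_0$ agree. Two loose ports remain. Their four states are $z,z_0$ and two idle states. By (4), the two optimal assignments are adjacent. They differ at both loose ports, so Lemma 2 gives $\ell=0$ at every node.

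Suppose one of them puts a gate $v$ in an active state $(\zeta,k)$ whose cost is changing. We claim that the other does too. This will show that the two values of $H$ have equal derivatives.

Distinct active states of a gate have $\ell>0$. So do an active and an idle state with the same key. If the claim fails, the other assignment therefore leaves $v$ idle, with key $\bar k$.

Make all active states of $v$ other than $(\zeta,k)$ infinite. Cut its key wire into a port $i$ at $v$ and an outer port $j$. Consider an assignment in which the ports of $w$ are idle.

- If $i=j$, it costs at least $U$.
- If $(i,j)=(\bar k,k)$, then $v$ is idle and its key can be corrected for free. So the cost is at least $U$.
- If $(i,j)=(k,\bar k)$, correcting the key in the original network costs at most $S$. So the cost is at least $U-S$.

Add the linear function of $(i,j)$ whose values in these three cases are $0$, $-S/2$ and $S/2$. Add also an affine function of the two ports of $w$ that vanishes on the idle states and gives both of our assignments the cost $\mu$.

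Now apply Lemma 5, with $u=(i,j)$ and threshold $U-S/2>\mu$. Our assignments have $u=(k,k)$ and $u=(\bar k,\bar k)$. Interchanging these values gives two states at which the additive expression in Lemma 5 has average $\mu$. One of these states therefore has cost at most $\mu$. It has $i=j$, so it gives a second optimal assignment for $z$ or for $z_0$. This contradicts uniqueness. □

### 6.2. Flattening all the gates

Let $\mathcal C_1$ be the class of pairwise nodes covered by matching nodes. It is solvable by Lemma 4. Consider a network of nodes from $\mathcal C_1$ and $n\ge1$ gates with the costs (2). Denote its optimum by $V$.

**Lemma 8.** *Let $\sigma>0$ and $\tau>2(n+3)\sigma$. If every high toll satisfies $B_{w,l}+s_{w,l}\le V+\sigma$, then $V$ can be computed in polynomial time.*

**Proof.** List the gates that have a high toll as $w_1,\dots,w_r$, in nonincreasing order of their larger tolls. Let $\Theta_0$ be the given network. Obtain $\Theta_k$ from $\Theta_{k-1}$ by flattening $w_k$. We prove by induction that in $\Theta_k$:

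(a) the optimum is $V$;

(b) each flattened gate has $s_l-\sigma\le e_l\le s_l$;

(c) for a high toll $s_{v,l}$, the value $B_{v,l}$ is the same as in $\Theta_0$, provided that $v$ is not yet flattened or $l$ is its main key.

Let $w=w_k$, with larger toll $S$. By (c), condition (3) holds in $\Theta_{k-1}$ with $U=V$. Lemma 6 gives (a). For a high toll of $w$ we then have
$$e_l+B_{w,l}\ge V\ge s_l+B_{w,l}-\sigma,$$
which gives (b).

Statement (c) is immediate for $v=w$. For $v\ne w$, let $\kappa$ be $s_{v,l}$, or $e_{v,l}$ if $v$ has been flattened. Cap the active costs of $v$ at key $l$, and lower the cap from $\kappa$ to $\kappa-2\sigma$. Condition (3) holds for $w$ throughout, with $U=V-2\sigma$.

We check the other hypothesis of Lemma 7. If $v$ comes after $w$, all its costs lie in $[0,S]$. If $v$ comes before $w$, then $l$ is its main key. By (b), flipping the key of a capped state then costs at most $3\sigma<S$.

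So the cap does not affect the flattening of $w$. By Lemma 6, the capped versions of $\Theta_{k-1}$ and $\Theta_k$ have the same optimum. In each network this optimum is $\min\{V,B_{v,l}+\kappa-2\sigma\}$, and in the first it is less than $V$. This proves (c).

It remains to compute the flattenings. Let $\Psi$ be the network in which every active gate simply pays its toll. By (b) and (c) for $\Theta_r$, each $w=w_k$ satisfies
$$B_{w,l^*}\le V-S+(n+1)\sigma\qquad\text{in }\Psi. \tag{5}$$

Starting from $\Theta_{k-1}$, raise the active costs of $w_{k+1},\dots,w_r$ linearly to their tolls. All costs stay between those of $\Theta_{k-1}$ and those of $\Psi$. By (5), condition (3) holds throughout with $U=V$. The changing gates have costs in $[0,S]$, so Lemma 7 shows that $d$ does not change.

At the end of this path every node other than $w$ is in $\mathcal C_1$. We can therefore compute $d$ there, and hence $\Theta_k$. Finally, we solve $\Theta_r$. □

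### 6.3. Raising the tolls

**Theorem 5.** *The class $\mathcal C_2$ consisting of $\mathcal C_1$ and all gates is solvable.*

**Proof.** Pad the network, let $n\ge1$ be the number of gates, and let OPT be the optimum. It suffices to compute OPT, since we can then fix the wires one at a time. For any tolls,
$$V\le\mathrm{OPT}+n\tau. \tag{6}$$
Put $N=100n^2$. We keep a step size $\epsilon$ with $N\epsilon\le\tau\le2N\epsilon$. Call the tolls *tight* if each is zero or satisfies $B_{w,l}+s_{w,l}=V$.

*Restoring tightness.* Suppose the tolls are tight, and we either raise all of them by $\epsilon$ or lower $\tau$ by $\epsilon$. Put $\rho=3n\epsilon$. Every toll larger than $\epsilon$ now satisfies $B_{w,l}+s_{w,l}\le V+\rho$, where $V$ is the new optimum. Compute $V$ by Lemma 8.

Process the tolls one by one. For a toll $s=s_{w,l}$, try the value $t=\max\{0,s-\rho\}$. The optimum becomes
$$V'=\min\{V,B_{w,l}+t\}\ge V-\rho .$$
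Lemma 8 computes $V'$, with $\sigma=2\rho$. Set the toll to $t+V-V'$, which equals $\max\{0,V-B_{w,l}\}$. This toll is now tight and the optimum is again $V$. No value $B$ has increased, so the earlier tolls remain tight and the bounds for the later ones still hold.

*The algorithm.* Start with zero tolls and $\tau=2N\epsilon$, where $\epsilon$ is a power of two exceeding the total range of finite costs. Repeat the following.

(1) Raise all tolls by $\epsilon$. If the optimum rises by at least $\epsilon$, restore tightness and repeat this step.

(2) Otherwise undo the raise. If $n\tau+\epsilon<1$, stop.

(3) Lower $\tau$ by $\epsilon$ and restore tightness. If now $\tau=N\epsilon$, halve $\epsilon$.

When a raise fails, consider an optimal assignment for the raised tolls. None of its gates has become more expensive by the full $\epsilon$. So each of its active gates pays $\tau+\delta$, which is at least its original cost. Together with (6), this gives
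$$V-n\tau\le\mathrm{OPT}<V+\epsilon .$$
When the algorithm stops, these bounds determine the integer OPT.

Step (3) lowers $V$ by at most $n\epsilon$. By (6) and the last display, each execution of step (1) makes $O(nN)$ raises. The step size is halved after every $N$ executions of step (3). So the number of calls to Lemma 8 is polynomial. All numbers are dyadic and of polynomial length. □

## 7. Networks with double gates

A double gate has three useful relaxations. We show that, whatever the rest of the network does, the new states in one of them are strictly unattractive.

Let $f$ be a double gate and $\tau>0$. Obtain $f^\tau$ by adding $\tau$ to the cost of each even state. Its *relaxations* are defined by:

(i) capping the cost of $13$ at $3\tau$;

(ii) capping the cost of $24$ at $3\tau$;

(iii) setting the costs of $2$ and $3$ to $\tau$.

Swapping ports $1,4$ and ports $2,3$ interchanges the first two. A state is *discounted* if the relaxation makes it cheaper than in $f^\tau$.

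**Lemma 9.** *Each relaxation is pairwise and is covered by $\mathcal C_2$.*

**Proof.** The faces $x_1=1$ and $x_4=1$ each contain four odd states of cost zero. Each other three-dimensional face contains two opposite pairs of total cost $\tau$, which is the least possible. So (F3) holds on all these faces. The opposite pairs $1,234$ and $4,123$ have cost zero. Hence no two states at distance four are adjacent, and the odd class is balanced.

It remains to cover the even class. In (iii), odd states cost at most $\tau$ and even states at least $\tau$. No two even states are adjacent, so each is covered on its own.

In (i), write the cost of $13$ as $\tau+\kappa$, where $0\le\kappa\le2\tau$. Put
$$L=\tau(1-x_4)+\tfrac\kappa2(x_1-x_2+x_3).$$
Let $g$ equal $L$ when $x_1+x_2+x_3$ is even, $f^\tau$ on $14,24,34,1234$, and $\infty$ elsewhere. Then $g$ is at least the relaxation and agrees with it on the even states. Also $g-L$ is a gate. Case (ii) is symmetric. □

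**Lemma 10.** *Let $H$ be finite and pairwise, with $f^\tau+H\ge V$. Then some relaxation $g$ satisfies $g+H\ge V+\tau/2$ on all its discounted states.*

**Proof.** We may take $V=0$. If $H(13)\ge-2\tau$, use (i). If $H(24)\ge-2\tau$, use (ii). Otherwise we claim that $H(2),H(3)\ge-\tau/2$, so that (iii) works.

By symmetry, suppose that $H(3)\le H(2)$ and $H(3)<-\tau/2$. On the face $x_1=0$, the sum $H(3)+H(24)$ is smaller than each of
$$H(3)-\tau,\qquad -\tau,\qquad H(3),\qquad \tfrac12\big(H(24)-3\tau\big).$$
The first number is a lower bound for $H(2)+H(34)$. The second is a lower bound for the other two sums over opposite states. The last two are lower bounds for the half-totals of the odd and the even states. This contradicts (F3). □

**Theorem 6.** *The class consisting of $\mathcal C_2$ and all double gates is solvable.*

**Proof.** Pad the network, and let $n\ge1$ be the number of double gates. Replace each by one of its relaxations. The relaxed network is solvable by Lemmas 4 and 9 and Theorem 5. Let $V$ be its optimum.

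In one *round*, visit the double gates in order. At each, compute the function $H$ of the rest of the current network, and switch to the relaxation given by Lemma 10. The optimum stays at least $V$, so the lemma applies at every visit.

After the round, take an assignment that uses a discounted state. Consider the last double gate at which it does so. When that gate was switched, the assignment cost at least $V+\tau/2$. Its cost has not decreased since, because it now pays the full cost $f^\tau$ at all later double gates.

So either the optimum has risen by at least $\tau/2$, or an optimal assignment uses no discounted state. In the second case that assignment is optimal for the costs $f^\tau$.

Start with $\tau$ larger than the total range of finite costs, and perform rounds until the second case occurs. Then halve $\tau$, keeping the type of each relaxation, and continue. Halving lowers the optimum by $O(n\tau)$, so $O(n)$ rounds suffice for each value of $\tau$. Once $n\tau<1$, an assignment that is optimal for the costs $f^\tau$ is optimal for the original integer costs. □

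**Proof of Theorem 1.** Hardness is Theorem 2. Suppose all the formats are pairwise. Create a node for each bid, whose cost is the negative of its offer. Create a node for each good, of cost zero when at most one port has value $1$ and of infinite cost otherwise. Wire each bid to the goods it names. Optimal assignments are then optimal allocations.

The nodes of the goods are symmetric and pairwise. By Lemma 3 and Theorems 3 and 4, every node is covered by the class in Theorem 6. Lemma 4 completes the proof. □

### 7.1. Remark: Several units and other constraints

The algorithm also applies when a good has $q$ units and each bid takes at most one of them. We only let the node of that good accept up to $q$ ports of value $1$.

More generally, the proof solves every network of pairwise nodes in which each node is symmetric or has at most four ports. This includes weighted subgraph problems whose degree costs satisfy the chord condition of Theorem 3. It also includes weighted Boolean edge constraint problems with arbitrary Δ-matroid constraints of arity at most four.

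## 8. Conclusion

For symmetric formats of any size and for all formats on at most four goods, we have determined which auctions are tractable, assuming P ≠ NP. Within these families, b-matching suffices for every tractable case, provided that it may be called repeatedly. The algorithm is polynomial in the binary length of the bids, but the exponent for four-good bids is large.

We have not settled non-symmetric formats on five or more goods. Theorem 2 and Lemmas 1, 2, 4 and 5 hold for every size. What is missing is an analogue of Theorem 4, together with algorithms for any new kinds of node that it produces.
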